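# Generative Modeling of Forced Flows at Unseen Wake Positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the state distribution of a periodically forced system can be learned at phases of the forcing that are missing from the training data. The system has an unknown analytic vector field in dimension $d$ and an unknown invariant density of Hölder smoothness $s>1$. Let $\theta$ be the minimum, over all phases, of the harmonic measure of the training arc. If the full state is recorded, a Jensen-Shannon error $\eta$ on the training arc implies an error of at most $\eta^{\theta-o(1)}$ at every phase. This is the exponent for the continuation of analytic functions, although the densities need not be analytic in the phase. The minimax risk for $n$ independent frames is $n^{-\min\{\theta,\,2s/(2s+d)\}+o(1)}$, so a short gap does not change the rate of learning. If even one coordinate is hidden, the risk has order $(\log n)^{-2s}$, while low-order statistics remain learnable at a polynomial rate.

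**Keywords:** Conditional generative learning · Periodic forcing · Ergodicity · Harmonic measure · Minimax rates

## 1. Introduction

Flows in turbomachines are driven periodically by the wakes of moving blades. Their statistics are described by a family of probability measures, one for each position of the wake. Since scale-resolving simulations are expensive, one would like to learn this family from as little data as possible.

Drygala, Winhart, di Mare and Gottschalk [1] use generative adversarial networks (GAN) for this purpose. They outline a consistency proof for ergodic systems and observe that ergodic averaging survives the projection of the state to an image. In one experiment, they remove an arc containing about 5% of the wake positions from the training set. Their conditional GAN still produces convincing flow fields on this arc. Their theorem does not cover this observation, because the missing positions do not enter the loss. It leads to the question studied here. *To what extent do the training positions determine the distribution at the missing ones, and does the projection matter?*

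Learning theory has since become quantitative. For independent data with an $s$-smooth density, GAN attain the Jensen-Shannon rate $n^{-2s/(2s+d)}$ up to logarithms [2]. Kühl and Gottschalk [3] obtain rates from one chaotic trajectory. Minimax rates are also known for conditional distributions [4, 5], for density curves observed through snapshots [6], and for one-step prediction of such curves [7]. These results concern conditions in or near the sampled range. Finite smoothness in the condition cannot bridge a gap of fixed length.

Fixed gaps are the subject of analytic continuation. For bounded holomorphic functions, the error is governed by harmonic measure through the two-constants theorem [8, 9]. For distributions, the known picture is worse. Limited-angle tomography and random coefficient models lead to logarithmic rates [10, 11, 12].

In this work we show that forced flows exhibit both behaviors, and that the projection decides between them. Our main result is a two-constants theorem, with the sharp exponent, for densities transported by unknown analytic vector fields. We are not aware of an earlier result of this kind. The classical theorem does not apply to the densities, since $p(x-c\sin\tau)$ is in general no smoother in $\tau$ than $p$ is in $x$. Nor does it apply directly to the vector fields, which snapshots do not identify. Instead, we approximate the motion in the gap by compositions of motions on the training arc. The tools are the composition methods of Suzuki and Yoshida [13, 14] and, in the spirit of Hörmander [15], moduli of continuity along vector fields. We then derive the minimax exponent. Finally, we show that one hidden coordinate brings back the limited-angle mechanism.

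**Outline.** Section 2 introduces the model. Section 3 develops the learning theory for the full state, and Section 4 treats projected data and physical statistics. Section 5 proves optimality with a hierarchy of test cases. Section 6 gives the conclusion and an outlook. Auxiliary proofs are in the appendices.

## 2. Methodology

### 2.1. Periodically forced ergodic systems

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. The state space is $\mathbb T^d$ with normalized Lebesgue measure, and $\tau\in\mathbb T$ is the wake position. Fix $h,M,R>0$ with $Mh<R$, a constant $K>1$, and $s=k+\alpha$ with $k\ge1$ an integer and $0<\alpha\le1$.

Let $\mathcal F$ be the set of real vector fields $F_t(x)$, $2\pi$-periodic in all variables, that extend holomorphically to
$$U=\{|\operatorname{Im}t|<h,\ \ |\operatorname{Im}x_j|<R\ \text{ for all } j\}$$
with every component bounded by $M$. We write $\Phi^F_{t,\sigma}$ for the solution mapping of $\dot x=F_t(x)$ from time $\sigma$ to time $t$, and $\Phi_t^F=\Phi^F_{t,0}$. Let $\mathcal D$ be the convex set of probability densities $p$ with $p\ge1/K$ and $\|p\|_{C^{k,\alpha}}\le K$. We identify densities with measures.

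A *forced system* is a field $F\in\mathcal F$ together with a family $\rho=(\rho_\tau)_{\tau\in\mathbb T}$ in $\mathcal D$ such that
$$(\Phi^F_{t,\sigma})_*\rho_\sigma=\rho_t\qquad(t,\sigma\in\mathbb R).\tag{1}$$
The measure $\rho_\tau(x)\,d\tau\,dx/2\pi$ is then invariant under the flow $(\tau,x)\mapsto(\tau+t,\Phi^F_{\tau+t,\tau}(x))$. Let $\mathcal S$ be the class of forced systems for which this measure is ergodic. Our upper bounds do not use ergodicity, and our lower bounds hold within $\mathcal S$.

For real $x$, the trajectory $t\mapsto\Phi^F_t(x)$ extends holomorphically to the strip $\Sigma=\{|\operatorname{Im}z|<h\}$. Indeed, integrating the equation along vertical segments gives
$$|\operatorname{Im}\Phi_z^F(x)|_\infty\le Mh<R,\tag{2}$$
so the solution stays in the domain of $F$.

### 2.2. Conditional learning with excluded wake positions

Training takes place on a closed arc $I\subset\mathbb T$ with $0<|I|<2\pi$. Its preimage in $\mathbb R$ is denoted by $\tilde I$. The projection $\Pi$ retains the first $d'$ coordinates, where $1\le d'\le d$. For two families of densities, set
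$$\mathcal E_{\rm train}(q,q')=\frac1{|I|}\int_I\mathfrak d_{\rm JS}(q_\tau\|q'_\tau)\,d\tau,\qquad \mathcal E_{\rm all}(q,q')=\sup_{\tau\in\mathbb T}\mathfrak d_{\rm JS}(q_\tau\|q'_\tau).$$
As in [1], $\mathfrak d_{\rm JS}$ is the sum of the two Kullback-Leibler divergences to the midpoint. Up to an additive constant, $\mathcal E_{\rm train}$ is the conditional GAN loss at the optimal discriminator.

We calculate with the Hellinger distance $H(p,q)=\|\sqrt p-\sqrt q\|_{L^2}$. It is invariant under diffeomorphisms, its square is jointly convex, and by [16]
$$\tfrac12H^2\le\mathfrak d_{\rm JS}\le2H^2.\tag{3}$$

A *frame* is a pair $(\tau,\Pi x)$, where $\tau$ is uniform on $I$ and $x\sim\rho_\tau$. The Hellinger distance between two frame distributions is
$$H_I(q,q')=\Big(\frac1{|I|}\int_IH(q_\tau,q'_\tau)^2\,d\tau\Big)^{1/2}.$$
For the statistical results we assume independent frames, which idealizes sampling at widely separated times. A learner returns the family $\hat q$ of output densities of a conditional generator. The minimax risk for $n$ frames is
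$$\mathcal R_n=\inf_{\hat q}\ \sup_{(F,\rho)\in\mathcal S}\ \mathbb E\,\mathcal E_{\rm all}(\Pi_*\rho,\hat q).$$

### 2.3. Harmonic measure of the training arc

Let $\omega$ solve the Dirichlet problem on the slit cylinder $(\Sigma/2\pi\mathbb Z)\setminus I$, with value $1$ on $I$ and value $0$ on $|\operatorname{Im}z|=h$. It is continuous on the closed cylinder. Define
$$\theta=\min_{\tau\in\mathbb T}\omega(\tau)\in(0,1).$$
For a gap of length $\gamma=2\pi-|I|$, Appendix C shows that
$$\theta\ge1-\frac2h\tan\frac\gamma4.\tag{4}$$
In particular, a gap of 5% gives $\theta\ge1-0.16/h$.

Constants $c,C$ may depend on $d,s,K,h,M,R,I$ and on the auxiliary parameters $\vartheta,J,\varepsilon$. They never depend on the systems, on $\eta$ or on $n$.

## 3. Learning theory for the full state

### 3.1. Extrapolation and composition

The first tool is a linear form of the two-constants theorem. Let $\mathcal B$ be the space of bounded holomorphic functions on $\Sigma$ that are real on $\mathbb R$.

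**Lemma 1.** *Let $0<\vartheta<\theta$ and $J\in\mathbb N$. There is a finite union $E$ of compact intervals in the interior of $\tilde I$ with the following property. Let $\eta>0$ be small, let $\Delta=\eta^{1/J}$, and let $b:E\to[0,\infty)$ be continuous. Then there are finitely many nodes $t_i\in E$ with $\sum_i b(t_i)\le\Delta^{-1}\int_Eb$ such that, for each $\tau\in[-1,2\pi+1]$, some real coefficients $c_i$ satisfy*
$$\sum_i|c_i|\le C\eta^{\vartheta-1},\qquad\Big|f(\tau)-\sum_ic_if(t_i)\Big|\le C\eta^\vartheta\|f\|_\infty\quad\text{for all }f\in\mathcal B.\tag{5}$$

The second tool recovers a flow from any curve tangent to it. Call a curve $(g_a)_{0\le a\le1}$ of diffeomorphisms of a Euclidean space *regular* if $g_0=\mathrm{id}$ and the mappings $(a,x)\mapsto g_a^{\pm1}(x)-x$ are smooth with all derivatives bounded. Mappings of the torus are identified with their lifts. We write $e^{aX}$ for the flow of an autonomous field $X$.

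**Lemma 2.** *For every $J\in\mathbb N$ there are numbers $\beta_1,\dots,\beta_m\in(0,1]$ and signs $\epsilon_1,\dots,\epsilon_m$ such that every regular curve, with $X=\partial_ag_a|_{a=0}$, satisfies*
$$\big\|g_{\beta_1a}^{\epsilon_1}\circ\dots\circ g_{\beta_ma}^{\epsilon_m}-e^{aX}\big\|_{C^1}\le Ca^{J+1}\qquad(0\le a\le1).\tag{6}$$
*Here $C$ depends only on $J$ and the derivative bounds of the curve.*

The proofs are given in Appendices A and B.

### 3.2. Generalization over wake positions

We first compare two solutions of continuity equations, without assuming that they are periodic.

**Proposition 1.** *For $0<\vartheta<\theta$ there are $L,C$ such that the following holds. Let $F,G\in\mathcal F$, let $p\in\mathcal D$, and let $q$ be any probability density. Then $u(t)=H\big((\Phi_t^F)_*p,(\Phi_t^G)_*q\big)$ satisfies*
$$\sup_{0\le\tau\le2\pi}u(\tau)\le C\Big(\int_{\tilde I\cap[-L,L]}u(t)\,dt\Big)^{\vartheta}.\tag{7}$$

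*Proof.* Fix $J$, take $E$ from Lemma 1, and choose $L\ge2\pi$ with $E\subset[-L+1,L-1]$. Let $\eta>0$ be any upper bound for the integral in (7), and put $\Delta=\eta^{1/J}$. Since $u\le\sqrt2$, we may assume that $\eta$ is small. We prove the bound $C\eta^{\vartheta-4/J}$. This suffices because $\vartheta<\theta$ and $J$ are arbitrary.

*The relative motion.* Put $\Gamma_t=(\Phi_t^F)^{-1}\circ\Phi_t^G$ and $\Gamma_{t,\sigma}=\Gamma_t\circ\Gamma_\sigma^{-1}$. Differentiating $\Phi^F_t\circ\Gamma_t=\Phi_t^G$ shows that $\Gamma_{t,\sigma}$ is the solution mapping of the field
$$w_t=(D\Phi_t^F)^{-1}\,\big[(G_t-F_t)\circ\Phi_t^F\big].$$
By (2), $w_z(x)$ is holomorphic in $z\in\Sigma$ for real $x$. Cauchy's estimates bound all $x$-derivatives of $F$ and $G$ on $|\operatorname{Im}x|_\infty\le Mh$. Gronwall's inequality for the variational equations and their adjoint, along the path $0\to\operatorname{Re}z\to z$, therefore gives
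$$\|w_z\|_{C^j(\mathbb T^d)}\le C_je^{C_j|\operatorname{Re}z|}\qquad(z\in\Sigma,\ j\ge0).\tag{8}$$
On bounded real intervals, Cauchy's estimates then control all time derivatives of $w$ as well.

*A length function.* For a diffeomorphism $g$ of $\mathbb T^d$, let $N(g)=H(g_*p,p)$. Invariance of $H$ gives
$$N(g\circ g')\le N(g)+N(g'),\qquad N(g^{-1})=N(g).\tag{9}$$
In particular $N(g)=\|((p\circ g)\,|\det Dg|)^{1/2}-p^{1/2}\|_{L^2}$. Since $p$ is Lipschitz and bounded below,
$$|N(g)-N(g')|\le C\|g-g'\|_{C^1}\tag{10}$$
whenever $Dg'$ and its inverse are bounded by a constant. Moreover, $u(t)=H((\Gamma_t^{-1})_*p,q)$ and $N(\Gamma_{t,\sigma})=H((\Gamma_t^{-1})_*p,(\Gamma_\sigma^{-1})_*p)$. Hence
$$|u(t)-u(\sigma)|\le N(\Gamma_{t,\sigma})\le u(t)+u(\sigma).\tag{11}$$

For a vector field $X$, write $[X]=\sup_{|a|\le1}N(e^{aX})$. Then
$$[\Lambda X]\le\Lambda[X]\quad(\Lambda\in\mathbb N),\qquad[X]\le\frac{12}{\Delta^2}\int_0^\Delta N(e^{aX})\,da.\tag{12}$$
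The first inequality follows from (9). For the second, let $0\le a\le\Delta/2$ and average $N(e^{aX})\le N(e^{(a+a')X})+N(e^{a'X})$ over $a'\in[0,\Delta/2]$. This bounds $N(e^{aX})$ by $4/\Delta$ times the integral. Every time in $[0,1]$ is a sum of at most $3/\Delta$ such values of $a$.

*Step 1: frozen fields on the training arc.* For $t\in E$, apply Lemma 2 to $g_a=\Gamma_{t+a,t}$, whose tangent is $w_t$. By (9)–(11),
$$N(e^{aw_t})\le\sum_{i=1}^m\big(u(t+\beta_ia)+u(t)\big)+C\eta\qquad(0\le a\le\Delta).$$
For small $\eta$ we have $E+[0,\Delta]\subset\tilde I\cap[-L,L]$. The integral of the right-hand side over $t\in E$ is thus at most $C\eta$, and (12) yields
$$\int_E[w_t]\,dt\le C\eta\Delta^{-1}.$$

*Step 2: frozen fields in the gap.* Apply Lemma 1 to the continuous function $b(t)=[w_t]$. Its nodes satisfy $\sum_i[w_{t_i}]\le C\eta\Delta^{-2}$.

Fix $\tau\in[-1,2\pi+1]$. By (8), the components of $e^{-z^2}w_z(x)$ and their first two $x$-derivatives form a bounded subset of $\mathcal B$. Apply (5) to them and absorb the bounded factors $e^{\tau^2-t_i^2}$ into the coefficients. We obtain
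$$\Big\|w_\tau-\sum_ic_iw_{t_i}\Big\|_{C^2}\le C\eta^\vartheta,\qquad\sum_i|c_i|\le\Lambda\le C\eta^{\vartheta-1},\tag{13}$$
with $\Lambda\in\mathbb N$. Set
$$X=\sum_i\frac{c_i}\Lambda w_{t_i},\qquad g_a=\prod_i e^{a(c_i/\Lambda)w_{t_i}},$$
where the product denotes composition in any fixed order.

The mapping $g_a$ is the time-one map of a field that equals $\pm aw_{t_i}$ for a duration $|c_i|/\Lambda$, for each $i$ in turn, and vanishes for the remaining time. Thus $g_a$ is regular, with bounds independent of the number of nodes. Its tangent is $X$, and $N(g_a)\le\sum_i[w_{t_i}]$.

Lemma 2, (9) and (10) now give $N(e^{aX})\le C\eta\Delta^{-2}$ for $0\le a\le\Delta$. By (12), $[\Lambda X]\le C\eta^\vartheta\Delta^{-3}$. By (13), the flows of $\Lambda X$ and $w_\tau$ differ by at most $C\eta^\vartheta$ in $C^1$ for times in $[-1,1]$. Hence
$$[w_\tau]\le C\eta^\vartheta\Delta^{-3}\qquad(-1\le\tau\le2\pi+1).\tag{14}$$

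*Step 3: restoring the time dependence.* Cut $w$ off smoothly in time, leaving it unchanged on $[-1,2\pi+1]$. On $\mathbb R^{1+d}$ consider the regular curve
$$g_a(t,x)=(t+a,\,e^{aw_t}x),\qquad g_a^{-1}(t,x)=(t-a,\,e^{-aw_{t-a}}x).$$
Its tangent is the field $(1,w)$. For $t\in[0,2\pi]$ and $0\le a\le\Delta$, the flow of this field maps $(t,x)$ to $(t+a,\Gamma_{t+a,t}x)$.

For such a fixed $t$, the $x$-component of the composition in (6) is a product of $m$ mappings $e^{\pm\beta_iaw_{t'}}$ with $|t'-t|\le m\Delta\le1$. Therefore (9), (10) and (14) give $N(\Gamma_{t+a,t})\le C\eta^\vartheta\Delta^{-3}$. Composing at most $C/\Delta$ such steps, we get
$$N(\Gamma_{\tau,\sigma})\le C\eta^\vartheta\Delta^{-4}\qquad(\tau,\sigma\in[0,2\pi]).$$
Choose $\sigma\in\tilde I\cap[0,2\pi]$ with $u(\sigma)\le\eta/|I|$. Then (11) gives $u(\tau)\le C\eta^{\vartheta-4/J}$. ∎

**Theorem 1.** *For every $0<\vartheta<\theta$, any two forced systems $(F,\rho)$ and $(G,\rho')$ satisfy*
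$$\mathcal E_{\rm all}(\rho,\rho')\le C\,\mathcal E_{\rm train}(\rho,\rho')^\vartheta.$$

*Proof.* Apply Proposition 1 with $p=\rho_0$ and $q=\rho_0'$. The function $u$ is periodic, so the integral in (7) is at most $CH_I(\rho,\rho')$. Square and use (3). ∎

Theorem 1 does not depend on how the data were sampled. It applies to every conditional generator of the form $\phi(z|\tau)=\Phi_\tau^G(\phi_0(z))$, with $G\in\mathcal F$, whose output density is periodic in $\tau$. By Proposition 1, that density need not be smooth.

The argument also covers singular measures, such as those carried by strange attractors.

**Corollary 1.** *Let $\mu$ and $\mu'$ be periodic families of arbitrary probability measures that satisfy (1) for fields $F,G\in\mathcal F$, respectively. For $0<\vartheta<\theta$, their Wasserstein distances satisfy*
$$\sup_\tau W_1(\mu_\tau,\mu'_\tau)\le C\Big(\int_IW_1(\mu_t,\mu_t')\,dt\Big)^\vartheta.$$

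*Proof.* Use $N(g)=W_1(g_*\mu_0,\mu_0)$ and $u(t)=W_1((\Gamma_t^{-1})_*\mu_0,\mu_0')$. On $[-L,L]$, the latter is comparable to $W_1(\mu_t,\mu_t')$. Inequality (10) is immediate, and (9) becomes
$$N(g_1\circ\dots\circ g_l)\le\sum_i\operatorname{Lip}(g_1\circ\dots\circ g_{i-1})N(g_i),\qquad N(g^{-1})\le\operatorname{Lip}(g^{-1})N(g).$$
Every partial product in the proof of Proposition 1 is the flow of a uniformly $C^1$-bounded field over a bounded time. This includes the powers of $e^{aX}$ in Step 2, because $\Lambda X$ is bounded by (13). All these Lipschitz constants are therefore bounded. Thus (11), (12) and Steps 1–3 hold with changed constants. ∎

### 3.3. Learning from finitely many frames

Put $\delta_n=n^{-s/(2s+d)}$. Inserting a density estimator into Theorem 1 would give only the rate $\delta_n^{2\vartheta}$. To improve on this, we use that the families transported by one fixed field form a convex set. The following selection rule is the classical one of Le Cam and Birgé [17, 18].

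**Lemma 3.** *Let $\mathcal C_1,\dots,\mathcal C_m$ be nonempty convex sets of probability densities, and let $r>0$. There is a rule $\hat\jmath$, based on $n$ independent observations, such that if their density lies in $\mathcal C_j$, then $H(\mathcal C_j,\mathcal C_{\hat\jmath})\le r$ with probability at least $1-2me^{-nr^2/2}$.*

*Proof.* Two convex sets at Hellinger distance greater than $r$ admit a test with both error probabilities uniformly at most $2e^{-nr^2/2}$ [17, Section 16.4]. Run this test for every such pair, and select an index that loses no test, if there is one. With the stated probability, $j$ loses none, and then it defeats every index at distance greater than $r$. ∎

We first construct a pilot estimator, for any $d'\le d$. The Fourier coefficients of fields in $\mathcal F$ decay exponentially. Truncating and rounding them shows that $\mathcal F$ has a $\delta$-net in $C^1(\mathbb T^{1+d})$ of logarithmic cardinality $O(\log^{d+2}(1/\delta))$. Gronwall's inequality and (10) give
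$$H\big((\Phi^F_{t,\sigma})_*p,(\Phi^G_{t,\sigma})_*p\big)\le C\|F-G\|_{C^1}\qquad(p\in\mathcal D,\ |t-\sigma|\le2\pi).\tag{15}$$
The class $\mathcal D$ has Hellinger entropy $O(\delta^{-d/s})$ [19], and a system is determined by $(F,\rho_0)$. Hence the frame distributions are covered by $\exp(Cn\delta_n^2)$ Hellinger balls of radius $\delta_n$, centered at systems in $\mathcal S$. These balls are convex. Lemma 3, with $r$ a large multiple of $\delta_n$, selects a center $\tilde\rho$ such that
$$\mathbb P\big(H_I(\Pi_*\rho,\Pi_*\tilde\rho)\le C_1\delta_n\big)\ge1-1/n.\tag{16}$$

**Theorem 2.** *If $d'=d$, then for every $0<\vartheta<\theta$,*
$$\mathcal R_n\le C\big(n^{-2s/(2s+d)}+n^{-\vartheta}\big).$$

*Proof.* We use $2n$ frames, which affects only constants. Say that a measurable family $q=(q_\tau)_{\tau\in\mathbb T}$ in $\mathcal D$ *follows* $G\in\mathcal F$ if
$$H\big((\Phi^G_{t,\sigma})_*q_\sigma,q_t\big)\le n^{-1/2}\qquad(|t-\sigma|\le2\pi).$$
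Such a family is within $Cn^{-1/2}$ of $(\Phi_t^G)_*q_0$ on $[-L,L]$. If $q$ and $q'$ follow possibly different fields, Proposition 1 therefore gives
$$\sup_\tau H(q_\tau,q'_\tau)\le C\big(H_I(q,q')+n^{-1/2}\big)^\vartheta.\tag{17}$$
If they follow the same field, we transport both from a point of $I$ where their distance is at most $H_I(q,q')$. This gives
$$\sup_\tau H(q_\tau,q'_\tau)\le H_I(q,q')+2n^{-1/2}.\tag{18}$$

By (15), there is a finite set $\mathcal G_n\subset\mathcal F$, with $\log|\mathcal G_n|\le C\log^{d+2}n$, such that every forced system follows one of its members. Compute $\tilde\rho$ from the first $n$ frames. For $G\in\mathcal G_n$ define
$$\mathcal C_G=\{q:\ q\text{ follows }G,\ \ H_I(q,\tilde\rho)\le C_1\delta_n\}.$$
These sets are convex, because $\mathcal D$ is convex, transport is linear and $H^2$ is jointly convex. On the event in (16), the true family $\rho$ belongs to some $\mathcal C_{G_0}$.

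Apply Lemma 3 to the remaining frames and the nonempty sets $\mathcal C_G$, with $r_n=Cn^{-1/2}\log^{(d+2)/2}n$. Output any member $\hat q$ of the selected set $\mathcal C_{\hat G}$. If all sets are empty, output the uniform density. There are only finitely many possible outputs, so measurability is not an issue.

With probability at least $1-2/n$, there exist $q\in\mathcal C_{G_0}$ and $q'\in\mathcal C_{\hat G}$ with $H_I(q,q')\le2r_n$. Apply (18) to the pairs $(\rho,q)$ and $(q',\hat q)$, and (17) to $(q,q')$. We obtain
$$\sup_\tau H(\rho_\tau,\hat q_\tau)\le C(\delta_n+r_n^\vartheta).$$
Since $\mathfrak d_{\rm JS}$ is bounded, the risk is at most $C(\delta_n^2+r_n^{2\vartheta}+1/n)$. Starting from a slightly larger $\vartheta<\theta$ absorbs the logarithm. ∎

## 4. Projected data and physics-based evaluation

Section 3 uses that the recorded variables evolve by diffeomorphisms. This fails after a projection. Expectations of analytic observables, however, remain analytic in the wake position. On the torus, trigonometric polynomials play the role of the means, variances and correlations evaluated in [1].

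**Theorem 3.** *Let $1\le d'\le d$ and $0<\vartheta<\theta$. Suppose that two forced systems $(F,\rho)$ and $(G,\rho')$ satisfy $\mathcal E_{\rm train}(\Pi_*\rho,\Pi_*\rho')\le\eta^2$, where $0<\eta\le1/2$. For $\psi(x)=\cos(j\cdot x)$ or $\sin(j\cdot x)$ with $j\in\mathbb Z^{d'}$,*
$$\sup_\tau\big|\mathbb E_{\Pi_*\rho_\tau}\psi-\mathbb E_{\Pi_*\rho'_\tau}\psi\big|\le Ce^{Mh|j|_1}\eta^\vartheta.\tag{19}$$
*Moreover,*
$$\mathcal E_{\rm all}(\Pi_*\rho,\Pi_*\rho')\le C\big(\log(1/\eta)\big)^{-2s},\qquad\mathcal R_n\le C(\log n)^{-2s}.\tag{20}$$

*Proof.* We may assume that $\eta$ is small. By (2),
$$f(z)=\int\psi(\Pi\Phi_z^Fx)\rho_0(x)\,dx-\int\psi(\Pi\Phi_z^Gx)\rho_0'(x)\,dx$$
belongs to $\mathcal B$ and has norm at most $2e^{Mh|j|_1}$. For real $t$ we have $|f(t)|\le2H(\Pi_*\rho_t,\Pi_*\rho_t')$, so $\int_E|f|\le C\eta$. Lemma 1 with $b=|f|$ gives
$$|f(\tau)|\le C\eta^{\vartheta-1/J}+Ce^{Mh|j|_1}\eta^\vartheta.$$
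As $\vartheta<\theta$ and $J$ are arbitrary, (19) follows.

The projected densities are bounded in $C^{k,\alpha}$ and bounded below by $1/K$. Parseval's identity and Jackson's approximation theorem give, for $\ell\ge1$,
$$\mathcal E_{\rm all}\le C\sup_\tau\|\Pi_*\rho_\tau-\Pi_*\rho_\tau'\|_{L^2}^2\le C\ell^{d'}e^{2Mh\ell}\eta^{2\vartheta}+C\ell^{-2s}.$$
The choice $\ell=\vartheta\log(1/\eta)/(2Mh)$ proves the first bound in (20). Applying it to the pilot estimator (16) proves the second. ∎

By (16) and (19), the pilot estimator reproduces each fixed trigonometric statistic at a polynomial rate, uniformly across the gap.

## 5. A hierarchy of test cases

We now show that these bounds are sharp. The test cases are periodic deformations of a fixed density, made ergodic by a small drift.

### 5.1. Preparation of ergodic systems

Let $A\in\mathcal B$ be $2\pi$-periodic. Let $B(x)=1$ or, if $d\ge2$, $B(x)=\sin x_d$. Define the volume-preserving mappings
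$$S_\tau(x)=x+A(\tau)B(x)e_1,\qquad S_\tau^{-1}(x)=x-A(\tau)B(x)e_1.$$

**Lemma 4.** *Suppose that $\sup_U|A'B|<M$. Let $p$ be a smooth probability density with $\min p>1/K$ and $\sup_\tau\|(S_\tau)_*p\|_{C^{k,\alpha}}<K$. For every $\delta>0$ there is $(F,\rho)\in\mathcal S$ with $\sup_\tau\|\rho_\tau-(S_\tau)_*p\|_\infty\le\delta$.*

*Proof.* Approximate $p$ in $C^{k+1}$ by a probability density $e^P$, where $P$ is a trigonometric polynomial. If the approximation is close enough, $\rho_\tau=(S_\tau)_*e^P$ lies in $\mathcal D$ and satisfies the required estimate.

Let $\xi\in\mathbb R^d$ have rationally independent entries. The entire field $v=e^{-P}\xi$ preserves $e^P$. Its flow is a time change of an ergodic linear flow, so it is ergodic. It has countably many eigenfrequencies. Thus, for all but countably many $\kappa>0$, the flow of $\kappa v$ has no nonzero integer eigenfrequency, and its product with the unit-speed rotation of $\mathbb T$ is ergodic [20].

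The mapping $(\tau,x)\mapsto(\tau,S_\tau x)$ conjugates this product to the forced system with densities $\rho_\tau$ and field
$$F_\tau=A'(\tau)Be_1+\kappa\,(DS_\tau\,v)\circ S_\tau^{-1}.$$
The field multiplying $\kappa$ is holomorphic and bounded on $U$. Hence $F\in\mathcal F$ for small $\kappa$. ∎

We also use Le Cam's two-point bound [21]. For two systems in $\mathcal S$,
$$H_I(\Pi_*\rho,\Pi_*\rho')\le\frac1{2\sqrt n}\quad\Longrightarrow\quad\mathcal R_n\ge c\,\mathcal E_{\rm all}(\Pi_*\rho,\Pi_*\rho').\tag{21}$$

### 5.2. A stationary density

Let $d'=d$ and $\ell=\lceil n^{1/(2s+d)}\rceil$. Divide the torus into $\ell^d$ cubes. In each cube, add to the constant density a rescaled smooth bump of mean zero and amplitude $\pm c_0\ell^{-s}$. For small $c_0$, all these densities satisfy Lemma 4 with $A=0$.

Densities differing in one sign have squared Hellinger distance of order $c_0^2\ell^{-2s-d}\le c_0^2/n$. Assouad's lemma [21] gives squared Hellinger risk at least $c\ell^{-2s}$. Passing to ergodic systems by Lemma 4, with $\delta=n^{-2}$, changes the risk by $O(1/n)$. Thus, for large $n$,
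$$\mathcal R_n\ge cn^{-2s/(2s+d)}.\tag{22}$$

### 5.3. A displacement concentrated in the gap

Let $d'=d$. Choose $\tau_*$ with $\omega(\tau_*)=\theta$, and $\varepsilon>0$ with $\theta+2\varepsilon<1$. Extend $\omega$ by odd reflection across $|\operatorname{Im}z|=h$. The extension is superharmonic on the cylinder $Z=\{|\operatorname{Im}z|<3h/2\}/2\pi\mathbb Z$, which $z\mapsto e^{iz}$ identifies with a bounded annulus.

We use the one-point Ohsawa-Takegoshi theorem [22]. For a subharmonic weight $V$ on a bounded planar domain, and a point $z_0$ where $V$ is finite, there is a holomorphic $f$ with $f(z_0)=1$ and $\int|f|^2e^{-V}\le Ce^{-V(z_0)}$. The constant depends only on the domain. For small $\eta$, the weight $V=-2\omega\log(1/\eta)$ gives
$$f(\tau_*)=1,\qquad\int_Z|f|^2\eta^{-2\omega}\le C\eta^{-2\theta}.$$
Choose $r<h/8$ such that $\omega$ oscillates by at most $\varepsilon$ on discs of radius $r$ centered in $|\operatorname{Im}z|\le h+r$. On this strip $\omega\ge-\varepsilon$, and the mean value inequality gives $|f(z)|\le C\eta^{\omega(z)-\theta-\varepsilon}$. Set
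$$A(z)=c_1\eta^{\theta+2\varepsilon}\,\frac{f(z)+\overline{f(\bar z)}}2.$$
For small $c_1$, these bounds and Cauchy's estimate give $|A|\le1$ and $|A'|\le M/2$ on $\Sigma$. Furthermore, $|A|\le\eta$ on $I$ and $A(\tau_*)=c_1\eta^{\theta+2\varepsilon}$.

Take $B=1$ and $p=1+c_0\cos x_1$ with $c_0$ small. Then $H(p,p(\cdot-ae_1))\asymp|a|$ for $|a|\le1$. Apply Lemma 4 with $\delta=\eta^2$, once to $A$ and once to $0$. The two resulting systems satisfy
$$H_I(\rho,\rho')\le C\eta,\qquad\mathcal E_{\rm all}(\rho,\rho')\ge c\eta^{2\theta+4\varepsilon}.\tag{23}$$

### 5.4. Shear in a hidden coordinate

Let $d'<d$ and fix $\tau_*\notin I$. Take $B=\sin x_d$ and $A(\tau)=c_1(1-\cos(\tau-\tau_*))$, with $c_1$ small enough for Lemma 4. Then $A\ge c_2>0$ on $I$. Put $m=\lceil\log(1/\eta)\rceil$ and $\ell=\lceil4em/c_2\rceil$.

Fix a smooth probability density supported in $[-1/4,1/4]$. Let $\zeta$ be its convolution with $m$ copies of the uniform density on $[-1/(4m),1/(4m)]$. Then $\zeta$ is supported in $[-1/2,1/2]$, each of its derivatives is bounded independently of $m$, and
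$$|\hat\zeta(\lambda)|=\Big|\int\zeta(y)e^{-i\lambda y}\,dy\Big|\le(4m/|\lambda|)^m.$$
Let $\chi(y)=\zeta(\sin y)\cos y$ for $|y|<\pi/2$, and $\chi=0$ elsewhere on $\mathbb T$. Define
$$p(x)=1+c_0\ell^{-s}\cos(\ell x_1)\chi(x_d).$$
The derivatives of order $j$ of $(S_\tau)_*p-1$ are $O(c_0\ell^{j-s})$. By interpolation, its $C^{k,\alpha}$ norm is $O(c_0)$, so Lemma 4 applies for small $c_0$. Substituting $y=\sin x_d$ gives
$$\Pi_*(S_\tau)_*p=1+\frac{c_0\ell^{-s}}{2\pi}\operatorname{Re}\big(e^{i\ell x_1}\hat\zeta(\ell A(\tau))\big).$$
On $I$ we have $|\hat\zeta(\ell A(\tau))|\le e^{-m}\le\eta$, whereas $\hat\zeta(\ell A(\tau_*))=1$. The shear erases the pattern from the projected density at all training positions and restores it inside the gap.

Apply Lemma 4 with $\delta=\eta$, once to $p$ and once to the constant density. For small $\eta$, the two systems satisfy
$$H_I(\Pi_*\rho,\Pi_*\rho')\le C\eta,\qquad\mathcal E_{\rm all}(\Pi_*\rho,\Pi_*\rho')\ge c\big(\log(1/\eta)\big)^{-2s}.\tag{24}$$

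### 5.5. Comparison of the rates

**Theorem 4.** *Let $d\ge1$, $s>1$ and $0<|I|<2\pi$.*

1. *If the full state is recorded, then*
$$\mathcal R_n=n^{-\min\{\theta,\ 2s/(2s+d)\}+o(1)}.$$
*If $\theta>2s/(2s+d)$, then $\mathcal R_n\asymp n^{-2s/(2s+d)}$. The inequality of Theorem 1 fails for every $\vartheta>\theta$.*
2. *If at least one coordinate is hidden, then $\mathcal R_n\asymp(\log n)^{-2s}$.*

*Proof.* The upper bounds are Theorems 2 and 3. With $\eta=cn^{-1/2}$, (21) and (23) give $\mathcal R_n\ge cn^{-\theta-2\varepsilon}$ for every small $\varepsilon$. Together with (22), this proves the rates in part 1. Letting $\eta\to0$ in (23) excludes $\vartheta>\theta$ in Theorem 1. The lower bound in part 2 follows from (21) and (24), again with $\eta=cn^{-1/2}$. ∎

## 6. Conclusion and outlook

For analytically forced systems, the distributions on any arc of wake positions determine those at all other positions. With the full state, the gap leaves the classical rate of density estimation unchanged when $\theta>2s/(2s+d)$. By (4), this holds whenever
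$$\tan\frac\gamma4<\frac{hd}{2(2s+d)}.$$
When $\theta$ is smaller, it becomes the exponent of the risk. With one hidden coordinate, every gap makes the minimax rate logarithmic. Projected models can therefore reproduce low-order statistics in the gap much more accurately than they reproduce the distribution.

The minimax results assume independent frames and concern all learners. The optimal learner constructed here is not computationally efficient, and we make no claim about gradient-trained networks. It remains to determine the factor $n^{o(1)}$ and to treat the Navier-Stokes equations without discretization. Our test cases are ergodic but not mixing, so it is also open whether a uniform mixing assumption improves the logarithmic rate.

## Appendix A. Proof of the extrapolation formula

Let $I'$ be obtained from $I$ by removing length $\delta$ at both ends, and let $\omega_{I'}$ be its harmonic measure. Every point of $I$ is within $\delta$ of a subarc of $I'$ of length $|I|/2$. The harmonic measures of such subarcs are translates of one continuous function. By the maximum principle, $\omega_{I'}\ge1-o(1)$ on $I$ as $\delta\to0$, and hence $\omega_{I'}\ge(1-o(1))\omega$ everywhere. Fix $I'$ with $\min_{\mathbb T}\omega_{I'}>\vartheta$.

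The function
$$v_T(x+iy)=2\cosh(x/h)\cos(y/h)/\cosh(T/h)$$
is positive and harmonic on $\Sigma$, and is at least $1$ for $x=\pm T$. Choose $T>2\pi+1$ so that $\omega_{I'}-v_T\ge\vartheta$ on $[-1,2\pi+1]$. Let $E$ be the union of the lifts of $I'$ that meet $[-T,T]$.

Suppose that $\|f\|_\infty=1$ and $\max_E|f|=e^{-\lambda}$. The function $\log|f|+\lambda(\omega_{I'}-v_T)$ is subharmonic on $\{z\in\Sigma:|\operatorname{Re}z|<T\}\setminus E$, with nonpositive upper limits at the boundary. It is therefore nonpositive. By homogeneity and the weighted arithmetic-geometric mean inequality, every $f\in\mathcal B$ satisfies
$$|f(\tau)|\le\big(\max_E|f|\big)^\vartheta\|f\|_\infty^{1-\vartheta}\le\eta^{\vartheta-1}\max_E|f|+\eta^\vartheta\|f\|_\infty.$$

Divide $E$ into cells of length between $\Delta$ and $2\Delta$, and let $t_i$ minimize $b$ on the $i$-th cell. Then $\sum_ib(t_i)\le\Delta^{-1}\int_Eb$. Taking alternate cells, we find within distance $C\Delta$ of any point of $E$ a set of $J$ nodes that are pairwise $\Delta$-separated. Lagrange interpolation and Cauchy's estimate for $f^{(J)}$ give
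$$\max_E|f|\le C\max_i|f(t_i)|+C\Delta^J\|f\|_\infty.$$
Since $\Delta^J=\eta$, it follows that
$$|f(\tau)|\le C\eta^{\vartheta-1}\max_i|f(t_i)|+C\eta^\vartheta\|f\|_\infty.$$
By Hahn-Banach, the functional $((f(t_i))_i,f)\mapsto f(\tau)$ extends, with the same bound, to all pairs consisting of a real vector and an element of $\mathcal B$. Its restriction to the first factor defines the coefficients $c_i$. Its restriction to the second is the remainder in (5). ∎

## Appendix B. Proof of the composition formula

We use a variant of the recursion in [13, 14]. We construct a composition $W_a$ whose Taylor expansion at $a=0$ agrees with that of $e^{aX}$ through order $J$. Compositions of fixed length are regular, so Taylor's theorem, applied also to the $x$-derivative, then gives (6).

For $J=1$, take $W_a=g_a$. Suppose that $W_a=e^{aX}+a^{J+1}Y+O(a^{J+2})$. All mappings involved are $\mathrm{id}+O(a)$ in $C^1$. Their leading errors therefore add under composition and change sign under inversion. Put $\beta=1/(2^{J+1}-2)$, so that $2\beta\le1$, and let
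$$\widetilde W_a=W_{2\beta a}^{-1}\circ(W_{\beta a})^{2^{J+1}}.$$
The total flow time is $(2^{J+1}-2)\beta a=a$. The coefficient of $a^{J+1}Y$ is $2^{J+1}\beta^{J+1}-(2\beta)^{J+1}=0$. Hence $\widetilde W_a=e^{aX}+O(a^{J+2})$, which completes the induction. ∎

## Appendix C. An explicit bound for the exponent

Center the gap at $0$. Let $\mathfrak g$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity, extended by zero to $[-1,1]$. It is even, is nondecreasing along rays from the origin, and satisfies $\mathfrak g(\cos z)=|\operatorname{Im}z|$. Thus
$$Q(z)=2\,\mathfrak g\Big(\frac{\cos(z/2)}{\cos(\gamma/4)}\Big)$$
is $2\pi$-periodic, vanishes on $\tilde I$, is harmonic elsewhere, and is at least $h$ on $|\operatorname{Im}z|=h$. The maximum principle gives $1-\omega\le Q/h$. On the real axis,
$$Q\le2\operatorname{arcosh}\big(\sec(\gamma/4)\big)=2\operatorname{arsinh}\big(\tan(\gamma/4)\big)\le2\tan(\gamma/4).$$
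This proves (4). ∎
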